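# Variables versus Inequalities in Data-Independent Formulations of the Single Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small a linear formulation of the single allocation problem with $p$ fixed hubs and metric inter-hub costs can be. We require that its constraints do not depend on the data and that its linear programming bound is at least that of the standard formulation. We prove that $p(p-1)/2$ variables and $p(p-1)$ inequalities per pair of nonhub nodes are necessary. The three-hub formulation of Sohn and Park is therefore optimal in both respects, apart from its sign constraints. For three hubs, letting the constraints depend on the inter-hub costs lowers the six inequalities per pair to five exactly when two of these costs are equal. For more hubs the two minima conflict, and we determine the trade-off asymptotically. If $p^2 2^{\lambda}$ inequalities per pair are allowed, where $\lambda\to\infty$ and $\lambda=o(p)$, the least number of variables per pair is $p(p-1)/2+(1+o(1))p^2/\lambda$. The same trade-off holds for the $s$–$t$ cut constraints of a complete graph.

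## 1. INTRODUCTION

Much of the work on hub networks goes back to O'Kelly [11], who wrote the interacting $p$-hub location problem as a quadratic 0-1 program. Once the hubs are located, what remains is the single allocation problem. Every nonhub node is attached to one hub, traffic is routed through the hubs of its two ends, and the total cost is to be minimized.

The standard linearization is due to Skorin-Kapov et al. [13], and Sohn and Park [14] adapted it to fixed hubs. It has $p^2$ nonnegative variables for each pair of nonhub nodes. Its relaxation is also the earthmover relaxation of metric labeling (Chekuri et al. [2]), and Iwasa et al. [8] based approximation algorithms on it. Labbé and Yaman [9] studied projections that remove the routing variables from hub models. Ernst and Krishnamoorthy [5] and Ebery [4] obtained smaller models by placing data in the constraints, in general at the price of a weaker bound.

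For three hubs, Sohn and Park [15] reduced the nine variables per pair to three. Besides sign constraints, their model has six inequalities per pair. These contain no data, and the bound is not weakened. They left the case of more hubs for further research. We ask whether their reduction can be improved, and how much of it is possible for general $p$.

The general tools for such questions come from Yannakakis [17]. Fiorini et al. [6] developed covering bounds and found the exact number of inequalities needed for the Birkhoff polytope. Padrol and Pfeifle [12] settled the case of hexagons. Bounds for one pair of nodes cannot simply be added, since the required number of inequalities is not additive even for Cartesian products (Liu [10]). On the number of variables, the closest work we know is that of Conforti et al. [3], who counted facets of projections to show that the auxiliary variables of Balas' formulation are needed. With $R$ inequalities, counting the roughly $2^p$ cut facets of our problem shows only that about $p/\log_2R$ auxiliary variables are needed. We obtain a bound larger by a factor of order $p$, with the correct leading constant.

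Call a formulation *strong* if its bound is never below the standard one. For strong formulations with data-independent constraints, we prove the following. All counts are per pair of nonhub nodes.

- At least $\binom p2$ variables and $p(p-1)$ inequalities are needed. Each number is attainable, up to the sign constraints on the allocation variables. For $p=3$ they are the three and six of [15].
- With exactly $\binom p2$ variables, at least $2^p-2$ inequalities are needed.
- With at most $p^\kappa$ inequalities, for fixed $\kappa>2$ and $p\to\infty$, the least number of variables is
$$\binom p2+(1+o(1))\frac{p^2}{(\kappa-2)\log_2p}.$$

Section 2 defines the model and gives a family of formulations that extends the one in [15]. Section 3 proves the exact lower bounds and treats three hubs with cost-dependent constraints. Section 4 proves the trade-off, and Section 5 concludes. The Appendix carries the trade-off over to $s$–$t$ cuts.

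## 2. STRONG FORMULATIONS AND THEIR SIZE

The notation is as follows.

$H=\{1,\dots,p\}$: the hubs, where $p\ge3$.

$N_0=\{1,\dots,m\}$: the nonhub nodes, where $m\ge2$. We put $M=\binom m2$.

$c_{kl}=c_{lk}$: the unit cost between hubs $k$ and $l$, with $c_{kk}=0$. As in [15], costs between distinct hubs are positive and satisfy the triangle inequalities strictly.

$v_{ij}\ge0$: the flow between nonhub nodes $i<j$.

$d_{ik}\ge0$: the cost of allocating $i$ to $k$, including access costs and the cost of traffic between $i$ and the hubs.

An allocation is a vector $a\in H^m$, and

$$\operatorname{cost}(a)=\sum_i d_{ia_i}+\sum_{i<j}v_{ij}\,c_{a_ia_j}.$$

The standard relaxation is

$$
\begin{aligned}
\text{(LP)}\qquad\min\quad&\sum_{i,k}d_{ik}x_{ik}+\sum_{i<j}v_{ij}\sum_{k,l}c_{kl}\,y_{ijkl}\\
\text{s.t.}\quad&\sum_kx_{ik}=1,\qquad \sum_ly_{ijkl}=x_{ik},\qquad\sum_ky_{ijkl}=x_{jl},\qquad y\ge0 .
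\end{aligned}
$$

Its optimal value is denoted by $z(\mathrm{LP})$.

We use the model of linear relaxations of Chan et al. [1]. A **formulation** consists of a polyhedron $Q$, a point $y^a\in Q$ for every allocation $a$, and, for every instance $(c,v,d)$, an affine objective $\varphi$ with $\varphi(y^a)=\operatorname{cost}(a)$ for all $a$. The polyhedron and the points depend only on $m$ and $p$. The formulation is **strong** if $\varphi\ge z(\mathrm{LP})$ on $Q$ for every instance. A variable or constraint may involve any number of nodes, and the bound may exceed $z(\mathrm{LP})$.

Let $r$ be the number of inequalities describing $Q$, including sign constraints. Equations can be used to eliminate variables, so we count variables by $\dim Q$. Define $R$ and $e$ by

$$r=MR,\qquad \dim Q=m(p-1)+M\left(\binom p2+e\right).\tag{1}$$

Thus there are $R$ inequalities and $\binom p2+e$ variables per pair, besides the $m(p-1)$ free allocation variables. We call $e$ the **excess**.

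We now describe the formulations that will match our lower bounds. A **covering** is a family $\mathcal B$ of nonempty subsets of $H$, called blocks, such that every two hubs lie in a common block. Assign each pair of hubs to one block containing it, and let $E_B$ be the set of pairs assigned to $B$.

The **block formulation** (BF) has variables $x_{ik}\ge0$ with $\sum_kx_{ik}=1$. For each pair $i<j$ it also has variables $w_{kl}=w_{lk}$ for $k\ne l$, and $\delta^B_k$ for $k\in B\in\mathcal B$. With the indices $i,j$ suppressed, they satisfy

$$\sum_{k\in B}\delta^B_k=0\quad(B\in\mathcal B),\qquad \sum_{B\ni k}\delta_k^B=x_{ik}-x_{jk}\quad(k\in H),\tag{2}$$

$$\sum_{k\in T}\delta_k^B\le\sum_{\{k,l\}\in E_B:\ k\in T,\ l\notin T}w_{kl}\qquad(\emptyset\ne T\subsetneq B\in\mathcal B),\tag{3}$$

$$w\ge0.\tag{4}$$

The objective is $\sum d_{ik}x_{ik}$ plus $v_{ij}\sum_{k<l}c_{kl}w_{kl}$ for each pair $i<j$.

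**Proposition 1.** *(BF) is a strong formulation whose optimal value is $z(\mathrm{LP})$. It satisfies*

$$e\le\sum_{B\in\mathcal B}(|B|-1)-(p-1),\qquad R\le\binom p2+\sum_{B\in\mathcal B}(2^{|B|}-2)+\frac{2p}{m-1}.$$

**Proof.** Let $x$ be the incidence vector of an allocation $a$. If $a_i=k\ne l=a_j$ and $\{k,l\}\in E_B$, set $w_{kl}=\delta^B_k=1$ and $\delta_l^B=-1$. Set all other variables of the pair to zero, and all of them if $a_i=a_j$. This point is feasible and has the correct cost. Averaging these choices for each pair, with the weights $y_{ijkl}$, turns any solution of (LP) into a solution of (BF) of equal value.

For the converse we use Gale's theorem [7]. In an undirected network with nonnegative capacities, prescribed net outflows summing to zero can be realized if and only if the total outflow of each node set is at most the capacity of its cut.

By (2)–(4), each $\delta^B$ is the net outflow of a flow on $E_B$ with capacities $w$. The sum of these flows has net outflow $x_{ik}-x_{jk}$ at $k$ and costs at most $\sum_{k<l}c_{kl}w_{kl}$. Decompose it into paths and cycles, discard the cycles, and replace each path by a direct shipment. By the triangle inequalities the cost does not increase. Together with $y_{ijkk}=\min(x_{ik},x_{jk})$, the shipments form a solution of (LP).

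Finally, the vectors $\delta^B$ with zero sums have $\sum_B(|B|-1)$ degrees of freedom. Their sum can be any vector on $H$ with zero sum, so the second group of equations in (2) removes $p-1$ of these. The bound on $R$ counts (3), (4) and the $mp$ constraints $x\ge0$. $\square$

There are two extreme cases. If the blocks are the pairs of hubs, then (3) implies (4), and $p(p-1)M+mp$ inequalities suffice. If $H$ is the only block, the variables $\delta$ disappear and there is no excess. For $p=3$ the latter is the relaxation (LPR) of Sohn and Park, with (3) as their constraints (8).

For three hubs, (4) can be deleted from (LPR) as well. Write

$$c_{kl}=\gamma_k+\gamma_l\quad(k\neq l),\qquad \gamma_1,\gamma_2,\gamma_3>0 .\tag{5}$$

Then (3) alone gives

$$\sum_{k<l}c_{kl}w_{kl}=\sum_k\gamma_k\sum_{l\ne k}w_{kl}\ \ge\ \sum_k\gamma_k|x_{ik}-x_{jk}|.\tag{6}$$

The right side is the cost of any feasible $(y_{ijkl})_{k,l}$ with $y_{ijkk}=\min(x_{ik},x_{jk})$. Hence (LPR) without (4) is strong, has no excess, and has $6M+3m$ inequalities.

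## 3. LOWER BOUNDS ON VARIABLES AND INEQUALITIES

In this section we first show that a strong formulation must generate certain functions of the allocation. We then deduce the exact bounds.

### 3.1. SLACK FUNCTIONS

For $t=1,\dots,r$, let $U_t(a)\ge0$ be the slack of the $t$-th inequality at $y^a$. A function is **generated** by a family if it is a nonnegative linear combination of its members. For $i<j$ and $S\subseteq H$, put

$$\chi_{ij}^S(a)=\begin{cases}1&\text{if }a_i\in S\text{ and }a_j\notin S,\\0&\text{otherwise.}\end{cases}$$

The first lemma is the usual factorization argument of [17] and [1].

**Lemma 1.** *Consider a strong formulation and a pair $i<j$.*

*(i) If $f:H\to\mathbb R$ satisfies $|f(k)-f(l)|\le c_{kl}$ for all $k,l$, then the slack functions generate $c_{a_ia_j}-f(a_i)+f(a_j)$. Only instances with inter-hub costs $c$ are needed for this.*

*(ii) The slack functions generate every $\chi_{ij}^S$.*

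**Proof.** Take $v_{ij}=1$, $d_{ik}=L-f(k)$ and $d_{jk}=L+f(k)$, with $L$ large. Set all other flows and allocation costs to zero. The objective of (LP) equals

$$2L+\sum_{k,l}\bigl(c_{kl}-f(k)+f(l)\bigr)y_{ijkl}\ge2L,$$

so $\varphi\ge2L$ on $Q$. By Farkas' lemma, $\varphi-2L$ equals on $Q$ a nonnegative constant plus a nonnegative combination of the slacks. At $y^a$ its value is the function in (i). This vanishes when $a_i=a_j$, so the constant is zero.

For (ii), let $c_{kl}=1+\varepsilon$ if $S$ separates $k$ and $l$, and $c_{kl}=\varepsilon$ for other distinct $k,l$. Let $f=-1$ on $S$ and $f=0$ elsewhere. As $\varepsilon\to0$, the function in (i) tends to $2\chi_{ij}^S$. A finitely generated cone is closed, so the limit is generated too. $\square$

The next lemma shows that nothing is saved by letting one inequality serve several pairs.

**Lemma 2.** *Let $\mathcal G$ be a family of nonnegative functions on $H\times H$ that vanish on the diagonal. Suppose that at least $\sigma$ nonnegative functions are needed to generate $\mathcal G$. If $U_1,\dots,U_r\ge0$ generate $g(a_i,a_j)$ for all $g\in\mathcal G$ and $i<j$, then $r\ge\sigma M$.*

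**Proof.** Fix a representation of each $g(a_i,a_j)$. Let $F_t$ be the set of pairs $\{i,j\}$ for which $U_t$ has a positive coefficient in some representation. If $U_t(a)>0$, then $a_i\ne a_j$ for all $\{i,j\}\in F_t$.

For $X\subseteq N_0$, consider the allocations that are constant on $X$ and on its complement. If $X$ separates $i$ and $j$, these allocations correspond to all values of $(a_i,a_j)\in H\times H$. Hence at least $\sigma$ functions $U_t$ with $\{i,j\}\in F_t$ are not identically zero on them. For each such $t$, the set $X$ separates every pair in $F_t$. Therefore

$$\sigma\cdot\#\{\text{pairs separated by }X\}\le\sum_{t:\ X\text{ separates all pairs of }F_t}|F_t|.\tag{7}$$

Choose $X$ uniformly at random. The left side has expectation $\sigma M/2$.

Regard the pairs in a nonempty $F_t$ as incidence vectors over $GF(2)$, spanning a space of dimension $\rho$. The set $X$ separates them all exactly when its incidence vector has inner product 1 with each. This has probability $0$ or $2^{-\rho}$. In the second case the pairs lie in an affine hyperplane of their span, so $|F_t|\le2^{\rho-1}$. Each $t$ thus contributes at most $1/2$ to the expected right side of (7). $\square$

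### 3.2. THE TWO MINIMUM VALUES

Let $Y$ be the space of functions $a\mapsto\psi(y^a)$, where $\psi$ is affine. It contains the slack functions, and $\dim Y\le\dim Q+1$. Let $Y_0$ be the space of functions

$$\sum_iu_i(a_i)+\sum_{i<j}g_{ij}(a_i,a_j),\tag{8}$$

where the $u_i$ are arbitrary and each $g_{ij}$ is symmetric with zero diagonal. The admissible $c$ form a nonempty open set of such matrices. The cost functions therefore span $Y_0$, and $Y_0\subseteq Y$.

The function (8) determines every $g_{ij}$. To see this, fix the other nodes, add its values at $(a_i,a_j)=(k,l)$ and $(l,k)$, and subtract those at $(k,k)$ and $(l,l)$. The result is $2g_{ij}(k,l)$. It follows that $\dim Y_0=1+m(p-1)+M\binom p2$, and by (1),

$$0\le\dim Y-\dim Y_0\le Me.\tag{9}$$

**Theorem 1.** *Every strong formulation has $e\ge0$ and $R\ge p(p-1)$. If $e=0$, then $R\ge2^p-2$.*

**Proof.** The first bound follows from (9).

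For the second, suppose that $\sigma$ nonnegative $p\times p$ matrices generate the indicator matrices of all sets $S\times(H\setminus S)$. Consider one of them, with nonzero rows $A$ and nonzero columns $C$. It can be used for $S$ only if $A\subseteq S$ and $C\cap S=\emptyset$. For uniformly random $S$, the expected number of entries it covers is therefore at most

$$|A|\,|C|\,2^{-|A|-|C|}\le\tfrac14 .$$

The expected number of entries to be covered is $p(p-1)/4$. Hence $\sigma\ge p(p-1)$, and Lemmas 1 and 2 give $R\ge p(p-1)$.

Now let $e=0$, so that $Y=Y_0$. Let $\emptyset\ne S\subsetneq H$, and let $U$ be a nonzero slack function used in generating $\chi_{ij}^S$. Write $U$ in the form (8).

The function $U$ vanishes whenever $a_j\in S$, so $g_{hh'}=0$ for all pairs not containing $j$. It also vanishes whenever $a_i\notin S$, so the same holds for pairs not containing $i$. Only $g_{ij}$ remains. The same vanishing then forces $u_h$ to be constant for $h\ne i,j$. Since $U=0$ when $a_i=a_j$, we can write, with $(k,l)=(a_i,a_j)$,

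$$U(k,l)=g_{ij}(k,l)+u(k)-u(l).$$

If $k$ and $l$ are on the same side of $S$, then $U(k,l)=U(l,k)=0$, so $u(k)=u(l)$. For $k\in S$ and $l\notin S$, it follows that $U(k,l)=U(k,l)-U(l,k)=2(u(k)-u(l))$ is constant. Thus $U$ is a multiple of $\chi^S_{ij}$. No two of these $M(2^p-2)$ functions are proportional, so each needs its own inequality. $\square$

For three hubs and $n=m+3$ nodes, the theorem requires $3(n-3)(n-4)$ inequalities. This is exactly the number of constraints (8) in [15]. For $p\ge4$ we have $2^p-2>p(p-1)$, so the two lower bounds cannot be met together.

### 3.3. THREE HUBS WITH KNOWN INTER-HUB COSTS

When the hubs are fixed, one may wish to tailor the constraints to $c$. A **formulation for $c$** is defined as before, except that only instances with the given $c$ are considered. Then $Q$ and the points $y^a$ may depend on $c$.

**Theorem 2.** *Let $p=3$. Put $\sigma=6$ if $c_{12},c_{13},c_{23}$ are distinct, and $\sigma=5$ otherwise. The least number of inequalities in a strong formulation for $c$ lies between $\sigma M$ and $\sigma M+3m$.*

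**Proof.** With $\gamma$ as in (5), consider the centrally symmetric hexagon

$$P=\Bigl\{\delta\in\mathbb R^3:\ \sum_k\delta_k=0,\ \sum_k\gamma_k|\delta_k|\le1\Bigr\}.$$

Its vertices are $b_{kl}=(\mathbf 1_k-\mathbf 1_l)/c_{kl}$ for $k\ne l$, where $\mathbf 1_k$ is a unit vector. Its sides are given by $f\cdot\delta\le1$, where $f=(\pm\gamma_1,\pm\gamma_2,\pm\gamma_3)$ and the signs are not all equal.

Each such $f$ satisfies the hypothesis of Lemma 1(i). The numbers $c_{kl}-f(k)+f(l)$ for $k\neq l$, divided by $c_{kl}$, form the slack matrix of $P$. By Yannakakis' theorem [17], the nonnegative rank of this matrix is the least number $\operatorname{xc}(P)$ of inequalities in an extended formulation of $P$. Lemma 2 gives $r\ge\operatorname{xc}(P)M$.

Padrol and Pfeifle [12, Corollary 3 and Proposition 4] proved that a hexagon has extension complexity 5 or 6. It is 5 exactly when the lines of two opposite sides and the line through the other two vertices meet in the projective plane. Opposite sides of $P$ are parallel, so the three lines must be parallel.

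Each pair of opposite sides of $P$ includes a side $b_{kl}b_{kh}$ with $\{k,l,h\}=H$. The line through the two remaining vertices has direction $\mathbf 1_l-\mathbf 1_h$. This is parallel to $b_{kl}-b_{kh}$ if and only if $c_{kl}=c_{kh}$. Hence $\operatorname{xc}(P)=\sigma$.

The upper bound for $\sigma=6$ was shown in Section 2. If $\sigma=5$, assume $\gamma_2=\gamma_3$. For a pair $i<j$, write $\delta_k=x_{ik}-x_{jk}$ and use two variables with the five constraints

$$u\ge\pm\delta_1,\qquad u'\ge u,\qquad u'\ge\pm(\delta_2-\delta_3).$$

Since $|\delta_2|+|\delta_3|=\max(|\delta_1|,|\delta_2-\delta_3|)$, the minimum of $\gamma_1u+\gamma_2u'$ is the right side of (6). Charging $v_{ij}(\gamma_1u+\gamma_2u')$ to the pair therefore gives a strong formulation for $c$. $\square$

## 4. THE TRADE-OFF BETWEEN VARIABLES AND INEQUALITIES

Blocks of size $b$ give an excess of about $p^2/b$ and about $p^22^b/b^2$ inequalities per pair. Covering a graph by pieces of logarithmic size is a familiar device; it is used in [6] to reduce the number of inequalities for edge polytopes. We show that here it is essentially the best one can do.

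If there are few slack functions, each must serve many cuts, and so it involves few hubs. Moving one hub across a cut then exposes many linearly independent slack functions. The following lemma makes this precise for a single pair.

**Lemma 3.** *Let $q\ge2$ and $[q]=\{1,\dots,q\}$. Let $\mathcal U$ be a finite family of nonnegative $q\times q$ matrices that generates the indicator matrix $J_S$ of $S\times([q]\setminus S)$ for every $S\subseteq[q]$. Let $\zeta$ be the dimension of the span of $\{U-U^{\mathsf T}:U\in\mathcal U\}$. Then there is a real number $\theta\ge2$ such that*

$$|\mathcal U|\ge q(q-1)\frac{2^\theta}{\theta^2},\qquad \zeta\ge\frac{q(q-1)}{\theta+2}.$$

**Proof.** Let $\Omega$ be the set of triples $\omega=(S,k,l)$ with $k\in S$ and $l\notin S$. It has $q(q-1)2^{q-2}$ elements. For each $\omega$, choose $U_\omega\in\mathcal U$ that has a positive coefficient in a representation of $J_S$ and satisfies $U_\omega(k,l)>0$. Let $A_\omega$ and $C_\omega$ be its sets of nonzero rows and columns. Then

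$$k\in A_\omega\subseteq S,\qquad l\in C_\omega\subseteq[q]\setminus S.\tag{10}$$

Put $\theta_\omega=|A_\omega|+|C_\omega|$, and let $\theta$ be the average of $\theta_\omega$ over $\Omega$.

By (10), the matrix $U_\omega$ is chosen for at most $|A_\omega||C_\omega|2^{q-\theta_\omega}\le\theta_\omega^22^{q-2-\theta_\omega}$ triples. Since $2^x/x^2$ is convex for $x>0$,

$$|\mathcal U|\ge\sum_{\omega\in\Omega}\frac{2^{\theta_\omega}}{\theta_\omega^2\,2^{q-2}}\ge q(q-1)\frac{2^\theta}{\theta^2}.$$

For the second bound, fix $S\subseteq[q]$ and a linear order $\prec$ on $[q]$. To each ordered pair $(h,l)$ of distinct elements on the *same* side of $S$, associate a triple $\omega$ and a set $D$ by moving $l$ across the cut:

i) if $h,l\in S$, take $\omega=(S\setminus\{l\},h,l)$ and $D=A_\omega$;

ii) if $h,l\notin S$, take $\omega=(S\cup\{l\},l,h)$ and $D=C_\omega$.

In both cases $h\in D$ and $l\notin D$. Call $(h,l)$ *leading* if $h$ is the first element of $D\cup\{l\}$ under $\prec$.

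Restrict $U_\omega-U_\omega^{\mathsf T}$ to the positions $(k,k')$ with $k\prec k'$ that are not separated by $S$, and order these positions lexicographically. By (10), every nonzero position consists of $l$ and an element of $D$. The position consisting of $h$ and $l$ is nonzero, because exactly one of $U_\omega(h,l)$ and $U_\omega(l,h)$ is positive.

If $(h,l)$ is leading, both elements of every other nonzero position come after $h$. The first nonzero position is then $(h,l)$. The matrices belonging to leading pairs thus have distinct first nonzero positions and are linearly independent. So there are at most $\zeta$ leading pairs.

Now choose $S$ and $\prec$ uniformly and independently. Given $S$, a pair is leading with probability $1/(|D|+1)$. As $(S,h,l)$ varies, every $\omega\in\Omega$ arises exactly once in case i) and once in case ii). Hence

$$\zeta\ge2^{-q}\sum_{\omega\in\Omega}\left(\frac1{|A_\omega|+1}+\frac1{|C_\omega|+1}\right)\ge2^{-q}\sum_{\omega\in\Omega}\frac4{\theta_\omega+2}\ge\frac{q(q-1)}{\theta+2}.\qquad\square$$

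**Theorem 3.** *For a strong formulation with $p\ge4$ hubs, put*

$$q=p-2,\qquad\beta=\frac{q(q-1)}{e+q-1}-2 .$$

*If $\beta\ge3$, then $R\ge q(q-1)\,2^\beta/\beta^2$.*

**Proof.** We use the last two hubs to separate the pairs of nodes from one another. For $i<j$ and $k,l\in[q]$, let $a^{ij}(k,l)$ be the allocation that sends

- node $i$ to hub $k$ and node $j$ to hub $l$,
- every other node smaller than $j$ to hub $p-1$,
- every node larger than $j$ to hub $p$.

For every $S\subseteq[q]$ and $i'<j'$ we have

$$\chi_{i'j'}^{S\cup\{p\}}\bigl(a^{ij}(k,l)\bigr)\ne0\quad\Longrightarrow\quad i'=i\ \text{ and }\ j'\le j.\tag{11}$$

Indeed, node $j'$ is not at hub $p$, so $j'\le j$. Then $i'<j$, and node $i'$ is not at hub $p-1$, so $i'=i$.

For a function $U$ on allocations, let $U^{ij}$ be the $q\times q$ matrix with entries $U(a^{ij}(k,l))$. Let $T_{ij}$ be the set of indices $t$ such that $U_t^{ij}\ne0$ and the support of $U_t$ lies in that of $\chi_{ij}^{S\cup\{p\}}$ for some $S\subseteq[q]$. By (11),

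$$t\in T_{i'j'}\ \text{ and }\ U_t^{ij}\ne0\quad\Longrightarrow\quad i'=i\ \text{ and }\ j'\le j.\tag{12}$$

In particular, the sets $T_{ij}$ are pairwise disjoint.

The matrix $(\chi_{ij}^{S\cup\{p\}})^{ij}$ is $J_S$. By Lemma 1(ii), the matrices $U_t^{ij}$ with $t\in T_{ij}$ therefore satisfy the hypothesis of Lemma 3. Let $\zeta_{ij}$ and $\theta_{ij}$ be the resulting numbers, and let $\theta$ be the average of the $\theta_{ij}$. Disjointness and convexity give

$$R\ge q(q-1)\frac{2^\theta}{\theta^2},\qquad\sum_{i<j}\zeta_{ij}\ge M\frac{q(q-1)}{\theta+2}.\tag{13}$$

Define linear maps $\pi_{ij}(U)=U^{ij}-(U^{ij})^{\mathsf T}$ and $\pi=(\pi_{ij})_{i<j}$. From each $T_{ij}$ choose $\zeta_{ij}$ slack functions whose images under $\pi_{ij}$ are independent. The images under $\pi$ of all the chosen functions are also independent. Otherwise, take a nontrivial relation and a pair $(i,j)$ that occurs in it with $j$ as small as possible. By (12), no other pair in the relation contributes to the component $\pi_{ij}$, which contradicts the choice. Thus $\dim\pi(Y)\ge\sum\zeta_{ij}$.

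Next let $U\in Y_0$ be written as in (8). The term $g_{ij}$ contributes a symmetric matrix to $U^{ij}$, and every other term depends on at most one of $k$ and $l$. So $\pi_{ij}(U)$ has entries of the form $u(k)-u(l)$, and $\dim\pi(Y_0)\le M(q-1)$. By (9),

$$\sum_{i<j}\zeta_{ij}\le\dim\pi(Y)\le\dim\pi(Y_0)+\dim Y-\dim Y_0\le M(q-1+e).$$

With (13), this gives $\theta\ge\beta$. The function $2^x/x^2$ increases for $x\ge3$, so the theorem follows from (13). $\square$

We compare this bound with Proposition 1 in two ranges. Wilson [16] proved that, for fixed $b$ and all sufficiently large $p$ with $(b-1)\mid(p-1)$ and $b(b-1)\mid p(p-1)$, there is a family of $b$-subsets of $H$ containing each pair exactly once. Such a family is called a Steiner system.

**Corollary 1.** *Fix $b\ge6$, and let $p$ be sufficiently large and satisfy these divisibility conditions. For every $m\ge 2$, formulation (BF) on a Steiner system with block size $b$ has at most four times as many inequalities as any strong formulation with no more variables.*

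**Proof.** There are $p(p-1)/(b(b-1))$ blocks. By Proposition 1, (BF) has

$$e\le\frac{p^2}b,\qquad R\le p^2\left(\frac12+\frac{2^b}{b(b-1)}\right)+2p .$$

A strong formulation with no more variables has $\beta\ge b-2-o(1)$. By Theorem 3 it has at least $(1-o(1))p^22^{b-2}/(b-2)^2$ inequalities per pair. It remains to note that, for $b\ge6$,

$$\frac{2^b}{(b-2)^2}-\frac{2^b}{b(b-1)}=\frac{2^b(3b-4)}{b(b-1)(b-2)^2}\ge\frac{2^{b+1}}{b^3}>\frac12.\qquad\square$$

**Corollary 2.** *Let $p\to\infty$, $\lambda\to\infty$ and $\lambda=o(p)$. Uniformly in $m\ge2$, the least excess of a strong formulation with $R\le p^22^\lambda$ is*

$$(1+o(1))\frac{p^2}{\lambda}.$$

**Proof.** By Theorem 3, either $\beta<3$ or $2^\beta/\beta^2\le(1+o(1))2^\lambda$. In both cases $\beta+2\le(1+o(1))\lambda$. Since $p=o(p^2/\lambda)$,

$$e=\frac{q(q-1)}{\beta+2}-(q-1)\ge(1-o(1))\frac{p^2}\lambda .$$

For the upper bound, put $b=\lfloor\lambda\rfloor$. We use a standard transversal construction. Let $\tau$ be the least prime not below $p/b$. By the prime number theorem, $\tau=(1+o(1))p/b$. Identify $H$ with a subset of $[b]\times\mathbb Z_\tau$. As blocks take the nonempty intersections of $H$ with the $\tau^2$ sets

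$$\{(u,\ gu+h):u\in[b]\},\qquad g,h\in\mathbb Z_\tau .$$

They cover every two hubs whose first coordinates differ modulo $\tau$.

The residue of the first coordinate splits $H$ into at most $\min(b,\tau)$ classes, each of size at most $b+\tau$. Split each class into $O(1+\tau/b)$ parts of size at most $b/2$. Add as blocks all unions of one or two parts of the same class. This covers the remaining pairs with

$$O\bigl(\min(b,\tau)(1+\tau/b)^2\bigr)=O(\tau+\tau^2/b)=o(\tau^2)$$

further blocks.

We now have a covering with at most $(1+o(1))p^2/b^2$ blocks of size at most $b$. Proposition 1 gives $e\le(1+o(1))p^2/\lambda$, and $R\le p^22^\lambda$ for large $p$. $\square$

Taking $\lambda=(\kappa-2)\log_2p$ gives the formula stated in the introduction.

## 5. CONCLUDING REMARKS

We have determined how far the size reduction of Sohn and Park can be carried when the constraints are independent of the data and the standard bound is to be kept. For three hubs no variable can be saved, and their six inequalities per pair cannot be replaced by fewer. Even constraints that use the inter-hub costs need six per pair unless two of the costs coincide.

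With more hubs, their choice of one variable for each pair of hubs forces exponentially many inequalities. A formulation of polynomial size needs on the order of $p^2/\log p$ further variables per pair, and the block formulations attain the best leading constant.

Two small gaps remain: the additive term $mp$ due to the constraints $x\ge0$, and the factor four in Corollary 1. Our lower bounds do not apply to formulations that have the flows in their constraints, or to those that accept a weaker bound.

## APPENDIX

Lemma 3 also applies to a classical polyhedron. In the complete graph on $[q]\cup\{s,t\}$, with $p=q+2\ge4$ nodes, let $P_{st}$ be the set of nonnegative edge capacities $w$ for which every $s$–$t$ cut has capacity at least one. This is the dominant of the $s$–$t$ path polytope. Its cut description has exponential size, while its flow description has order $p^2$ auxiliary variables.

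**Proposition A.** *Suppose that $P_{st}$ is a linear image of a polyhedron $Q$ of dimension $\binom p2+e$ described with $R$ inequalities. Then $e$ and $R$ satisfy the conclusion of Theorem 3. Conversely, every covering gives such a polyhedron within the bounds of Proposition 1, without the term $2p/(m-1)$. Hence Corollaries 1 and 2 hold for extended formulations of $P_{st}$.*

**Proof.** For $k,l\in[q]$, choose $y^{kl}\in Q$ that maps to the incidence vector of the path $s,l,k,t$. When $k=l$, use the path $s,k,t$. Evaluating an affine function at these points gives a $q\times q$ matrix.

The path crosses the cut of $S\cup\{s\}$ three times if $k\in S$ and $l\notin S$, and once otherwise. The slack of this cut inequality thus has matrix $2J_S$, which vanishes on the diagonal. By Farkas' lemma, as in Lemma 1, the matrices of the $R$ slacks of $Q$ generate every $J_S$.

The matrix of each coordinate of $w$ is symmetric or depends on only one index. For affine functions of $w$, the antisymmetric parts of the matrices therefore span at most $q-1$ dimensions. Since $P_{st}$ is full-dimensional, these functions have codimension $e$ among the affine functions on $Q$. Hence $\zeta\le e+q-1$ in Lemma 3, which gives the lower bound.

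For the converse, use (2)–(4) with $x_{ik}-x_{jk}$ replaced by $1$ at $s$, by $-1$ at $t$, and by $0$ elsewhere. By Gale's theorem, a solution yields a unit $s$–$t$ flow within the capacities $w$. Any such flow in turn yields a solution, with $\delta^B$ the net outflow of its restriction to $E_B$. By the max-flow min-cut theorem, the projection on $w$ is $P_{st}$. $\square$
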